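# EULER'S CONSTANT AND THE STOPPING BOUNDARIES OF A SEQUENTIAL DESIGN

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Two simple hypotheses $H_0$ and $H_1$ are to be tested sequentially, and before each observation the statistician may select any one of $m$ experiments. Haggstrom showed in [4] that a Bayes procedure continues as long as the *a posteriori* probability of $H_0$ lies in a certain interval $(\pi_1,\pi_2)$. Since this interval is hard to find, he proposed to estimate it by the interval $(\pi_1',\pi_2')$ on which some one experiment, used exclusively, is worth performing. He noted that the estimate is too short, but gave no bound for the error. We ask how much too short it can be.

When the losses for wrong decisions are equal and large, the answer on the scale of log odds is Euler's constant $\gamma=.5772\ldots$ at each end. The bound does not depend on the number of experiments or on their distributions, and it cannot be lowered. We assume throughout that the two distributions of each experiment are distinct and mutually absolutely continuous. No moment conditions are imposed.

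The results are expressed through the number
$$L=\exp\Big(-\sum_{n\ge1}e_n/n\Big)$$
of Lorden [8], where $e_n$ is the least sum of the two error probabilities attainable with $n$ replications of an experiment. Let $L_j$ be this number for the $j$th experiment, and let $P_i$, $E_i$ denote probability and expectation under $H_i$. In Section 4 we consider any design which performs experiments $j_1,\dots,j_N$ and stops, and any event $A$ determined by its observations. We prove that
$$P_0(A)\le e^\gamma s,\qquad\text{where}\quad s=P_1(A)+E_1(L_{j_1}+\dots+L_{j_N}).\tag{1}$$
If $0<s<1$, then also $P_0(A)\le\exp\operatorname{li}(1-s)$, where li is the logarithmic integral. This second bound is best possible for every $s$.

The application to Bayes procedures is given in Section 5. Let $c_j$ be the cost of the $j$th experiment and $w_i$ the loss for wrongly rejecting $H_i$. Put $K_i=w_i\max_j(L_j/c_j)$ and $d=2+|\log K_0K_1|$. If $K_0$ and $K_1$ are at least $d+1$, then
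$$\frac{e^{-\gamma}}{K_0}\le\frac{\pi_1}{1-\pi_1}\le\frac{\pi_1'}{1-\pi_1'}\le\frac1{K_0-d},$$
and symmetric bounds hold at the upper end. Conversely, there are finite families of dichotomous experiments, all of unit cost, for which $\pi_1'/\pi_1$ comes arbitrarily close to $e^\gamma=1.781\ldots$ when $w_0=w_1$ is large.

The main work is an inequality for renewal processes, proved in Section 3. The Wiener–Hopf factorization converts it into a bound on the gain from a single observation, from which (1) follows.

The first order theory of sequential design, begun by Chernoff [1], depends only on the Kullback–Leibler numbers and does not detect bounded displacements of the boundaries in log odds. The same numbers generically govern the ranking of single experiments recently given by Li and Liu [10]. The role of $L$ in the boundaries for a single experiment is due to Lorden [8], and Lemma 5.1 below is a version of his result. Keener [6] and Lalley and Lorden [7] study second order efficiency for a fixed family of experiments, whereas our concern is a bound valid for all families. An inequality like (1) with a larger constant can be deduced from the approximate chain rule for the Hellinger distance (Jayram [5]; Foster, Han, Qian, and Rakhlin [3]), because $L$ is at least one minus the Hellinger affinity. The sharp inequalities and the comparison of boundaries appear to be new. Our extremal designs wait for a rare response whose strength changes with the accumulated evidence, as do the Poisson signals found optimal in another setting by Zhong [11].

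**2. Preliminaries.** For real $q$ let
$$a(q)=\frac{1-e^{-q}}q,\qquad k(q)=\frac q{e^q-1},\qquad \operatorname{Ein}(q)=\int_0^qa(r)\,dr,$$
with $a(0)=k(0)=1$. The functions $a$ and $k$ are positive and decreasing, and
$$ak=e^{-q},\qquad a'=-a(1-k)/q,\qquad a+a'=(1-a)/q.\tag{2}$$
The function Ein is a concave increasing bijection of the line. For $q>0$,
$$\operatorname{Ein}(q)=\gamma+\log q-\operatorname{li}(e^{-q}),\qquad \operatorname{li}(e^{-q})=-\int_q^\infty r^{-1}e^{-r}\,dr.\tag{3}$$
Let $p$ be the inverse function of Ein, and define on the whole line
$$G=p-1+e^{-p},\qquad M=1-e^{-p},\qquad \mu=k(p).$$
Then $G\ge0$, and differentiation gives
$$G'=p,\quad p'=p+\mu,\quad M'=\mu,\quad (e^{-x}G)'=e^{-x}M.\tag{4}$$

LEMMA 2.1. (a) *The function $k$ is convex. The function $\mu$ is decreasing and log-concave, and $\mu(0)=1$.*

(b) *$k(q)$ is a concave function of $e^{-q}$.*

(c) *For $x\ge0$, $\;2-e^{x/2}\le\mu(x)\le a(x)$.*

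PROOF. (a) Convexity follows from $k(q)=\frac q2\coth\frac q2-\frac q2$. Since $1/k(q)=\int_0^1e^{qr}dr$, the function $\log k$ is concave and decreasing. As $p$ is convex and increasing, the assertions about $\mu$ follow.

(b) If $s=e^{-q}$, then $k(q)=\int_0^1s(1-r+rs)^{-1}dr$, and the integrand is concave in $s$.

(c) We have $k/a=[q/(2\sinh\frac q2)]^2\le1$ and $p(x)\ge x$. Hence $\mu(x)\le k(x)\le a(x)$. For $q>0$, the inequality $e^q-1\ge q+q^2/2$ gives $(1-k)/q\ge k/2$. Therefore, by (2),
$$-k'=k\,[1-(1-k)/q]\le k(2-k)/2\le a(2-k)/2.$$
Integration gives $\log(2-k(q))\le\frac12\operatorname{Ein}(q)$, which is the remaining inequality.

If $W$ is bounded, nondecreasing, right continuous, and zero on $(-\infty,0)$, put
$$G_W(x)=e^x\int_{-\infty}^xe^{-v}W(v)\,dv=\int(e^{x-v}-1)^+\,dW(v),\qquad \sigma_W=\int e^{-v}\,dW(v).$$
The principal case is $W=M_+$, where $M_+(x)=M(x^+)$. By (3) and (4), $G_W$ is then the function $G_+(x)=G(x^+)$, and $\sigma_W=e^{-\gamma}$, $W(\infty)=1$.

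Given a positive finite random variable (rv) $J$, let $0=T_0<T_1<\cdots$ be the partial sums of independent copies of $J$. Let $R(dt)=\sum_iP(T_i\in dt)$ be the renewal measure, and put $Q=1-Ee^{-J}$. A bar will denote the average
$$\bar f(x)=Q^{-1}\int_0^\infty e^{-u}P(J>u)f(x+u)\,du.$$
Integrating the derivatives of $e^{-x}G_W$ and $e^{-x}G$ from $x$ to $x+J$ gives
$$E[e^{-J}G_W(x+J)]-G_W(x)=Q\bar W(x),\qquad E[e^{-J}G(x+J)]-G(x)=Q\bar M(x).\tag{5}$$

Now consider one experiment. Let $\xi$ be its log likelihood ratio in favor of $H_0$, let $I=E_0\xi\le\infty$, and let $S_n$ be the sum of $n$ independent replications of $\xi$. Thus $e_n=P_0(S_n\le0)+P_1(S_n>0)$. Let $\tau$ and $\tau_+$ be the first integers $n\ge1$ for which $S_n\le0$ and $S_n>0$ respectively. Take $J$ to have the $P_0$-distribution of $S_{\tau_+}$. Under $P_1$ put $D=-S_\tau$ and $Q'=1-E_1e^{-D}$. The next lemma collects classical facts about random walks, for which see Feller [2], Chapters XII and XVIII.

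LEMMA 2.2. (a) $0<L=QQ'\le I$.

(b) $\sum_{n\ge0}P_0(\tau>n,\,S_n\in dt)=R(dt)$, *and* $E_1\tau=1/Q$.

(c) *For bounded measurable $f$,*
$$E_1f(D)=\int_{[0,\infty)}P_1(-\xi\in db)\int_{[0,b]}f(b-t)\,e^{-t}R(dt).$$

(d) $E_1G_W(x+\xi)-G_W(x)=Q\,[\bar W(x)-E_1\bar W(x-D)]$.

PROOF. A change of measure shows that $Q=P_1(\tau_+=\infty)$ and $Q'=P_0(\tau=\infty)$. By the Sparre Andersen formulas these probabilities are $\exp[-\sum P_1(S_n>0)/n]$ and $\exp[-\sum P_0(S_n\le0)/n]$. Their product is $L$, which is positive because $e_n$ decreases geometrically. Also $E_0\tau_+=1/Q'$, so that Wald's equation gives $I=Q'EJ\ge QQ'$.

The first formula in (b) is the duality lemma. Under $P_1$ the same occupation measure is $e^{-t}R(dt)$, whose total mass is $1/Q$. This completes (b), and decomposing according to the last step before $\tau$ gives (c).

Finally, let $\Phi$, $\Phi_+$, $\Phi_-$ be the $P_1$-distributions of $\xi$, of $S_{\tau_+}$ on $\{\tau_+<\infty\}$, and of $S_\tau$. Then $\Phi_+(dt)=e^{-t}P(J\in dt)$. The Wiener–Hopf factorization states that $\Phi=\Phi_++\Phi_--\Phi_+*\Phi_-$. Integrate $G_W(x+\cdot)$ against it and use (5) to obtain (d). The integrals are finite because $G_W(x)\le\sigma_We^x$.

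**3. An inequality for renewal processes.** In this section $J$ is any positive finite rv. For real $x$ and $b>0$ define
$$Z(x,b)=Q\int_{[0,b)}\Big\{e^{b-t}\big[1-\bar M_+(x)+\bar M_+(x-b+t)\big]-1\Big\}R(dt).\tag{6}$$
We shall prove that $Z\ge0$. Replacing $J$ by $\min(J,n)$ for $n\ge b$ leaves $R$ unchanged on $[0,b)$, and $Q$ and $\bar M_+$ converge as $n\to\infty$. We may therefore assume in the proofs that $J$ is bounded.

For real $t$ let $V_t=\min\{T_i:T_i\ge t\}-t$ be the overshoot, and put
$$Y(x,s,t)=E\big\{e^{-V_t}[G(x+V_t)-s]\big\}+se^t-QR[0,t).$$
If $t\le0$, then $V_t=-t$ and $R[0,t)=0$, so that
$$Y(x,s,t)=e^tG(x-t)\ge0.\tag{7}$$

LEMMA 3.1. (a) *The derivative $\bar M_+'$ is greatest at $0$. For each $b>0$, the function $Z(\cdot,b)$ attains its minimum over the line at a point of $[0,b]$.*

(b) *If $b>0$ and $s\ge1-\bar M(x)$, then $Y(x,s,b)\ge Z(x,b)$. Equality holds if $s=1-\bar M(x)$ and $0\le x\le b$.*

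(c) *Let $x=x(t)$ and $s=s(t)$ be continuously differentiable on $[t_1,t_2]$, with $s\ge1-\bar M(x)$ throughout. Then the increment of $Y(x(t),s(t),t)$ over this interval is at least*
$$\int_{t_1}^{t_2}E\Big\{e^{-V_t}\big[x'p(x+V_t)-M(x+V_t)\big]+(s+s')(e^t-e^{-V_t})\Big\}\,dt.$$

PROOF. (a) We have
$$Q\bar M_+'(x)=\int_0^\infty e^{-u}P(J>u)\,\mu(x+u)\,1_{\{x+u>0\}}\,du.$$
This is nonincreasing for $x\ge0$ because $\mu$ decreases. It is nondecreasing for $x\le0$, as is seen by taking $x+u$ for the variable of integration. Hence (6) is nonincreasing in $x$ for $x\le0$ and nondecreasing for $x\ge b$.

(b) Sum the increments of $e^{b-T_i}G_+(x-b+T_i)$ and of $e^{b-T_i}$ over those $i$ for which $T_i<b$. By (5),
$$Q\int_{[0,b)}e^{b-t}\bar M_+(x-b+t)R(dt)=E[e^{-V_b}G_+(x+V_b)]-e^bG_+(x-b),$$
$$Q\int_{[0,b)}e^{b-t}R(dt)=e^b-Ee^{-V_b}.$$
Therefore
$$Z(x,b)=E[e^{-V_b}G_+(x+V_b)]-e^bG_+(x-b)+[1-\bar M_+(x)](e^b-Ee^{-V_b})-QR[0,b).$$
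Both assertions follow, since $G\ge G_+\ge0$ and $M\le M_+$, while $G=G_+$ and $M=M_+$ on $[0,\infty)$.

(c) The quantity $Y(x(t),s(t),t)$ is the expectation of
$$e^{-V_t}[G(x+V_t)-s]+se^t-Q\,\#\{i:T_i<t\}.$$
Between renewal points $V_t$ has derivative $-1$. By (4) and the identity $G-p=-M$, the derivative of this expression is then the stated integrand. As $t$ passes $T_i$, the overshoot jumps from $0$ to a new copy of $J$. By (5), the resulting jump has conditional mean $Q[\bar M(x)+s-1]\ge0$. The expected number of jumps is finite.

LEMMA 3.2. *Let $q(x)=-\log[1-\bar M(x)]$. Then $\bar M'(x)\le k(q(x))$, and the function $\operatorname{Ein}(q(x))-x$ is nonnegative and nonincreasing on the line.*

PROOF. The quantity $\bar M'$ is an average of $k(p)$, and $e^{-q}$ is the same average of $e^{-p}$. The first assertion follows from Lemma 2.1(b) and Jensen's inequality. Since $\bar M\ge M$, we have $q\ge p$, which gives the nonnegativity. Finally, by (2), the derivative of $\operatorname{Ein}(q(x))$ is $a(q)e^q\bar M'=\bar M'/k(q)\le1$.

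The next lemma is a case of the rearrangement inequality of Lorentz [9].

LEMMA 3.3. *Let $F(u,v)$ and $F_2=\partial F/\partial v$ be continuous for $u,v\ge0$, and let $F_2$ be nonincreasing in $u$. If $U$ and $V$ are bounded nonnegative rv's with the same distribution, then $EF(U,V)\ge EF(U,U)$.*

PROOF. Put $f(v)=\int_0^vF_2(r,r)\,dr$. In either order of $u$ and $v$,
$$F(u,v)-F(u,u)=\int_u^vF_2(u,r)\,dr\ge f(v)-f(u).$$
Now take expectations.

THEOREM 3.1. *For every positive finite rv $J$, every real $x$, and every $b>0$, we have $Z(x,b)\ge0$.*

PROOF. Fix $b_0>0$. Let $\kappa$ be the least nonnegative number such that $Z(x,b)\ge-\kappa e^b$ for all $x$ and all $0<b\le b_0$. It is finite because $Z(x,b)\ge-QR[0,b)$. We shall show that
$$Z(x,b)\ge-\kappa(1-Q)e^b\qquad\text{for }0\le x\le b,\quad 0<b\le b_0.\tag{8}$$
By Lemma 3.1(a) this gives $\kappa\le(1-Q)\kappa$, and hence $\kappa=0$.

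Fix $x$ and $b$ as in (8), and put
$$q=q(x)>0,\qquad \eta=\operatorname{Ein}(q)-x\ge0,\qquad \delta=q-\eta.$$
Since $\operatorname{Ein}(q)\le q$, we have $0\le x\le\delta\le q$. Also
$$M(x+\eta)=1-e^{-q}=\bar M(x).\tag{9}$$

*Case 1: $\eta\ge b$.* By Lemma 3.2, $\operatorname{Ein}(q(0))\ge\eta\ge b$. Lemmas 3.1(a), 3.2, and 2.1(c) then give
$$\sup\bar M_+'=\bar M'(0)\le k(q(0))\le\mu(b)\le a(b).$$
For $0<\beta\le b$ it follows that
$$\bar M_+(x)-\bar M_+(x-\beta)\le\beta a(b)\le1-e^{-\beta}.$$
Thus the integrand in (6) is nonnegative.

*Case 2: $\eta<b\le q$.* Put $\theta=1-k(\delta)$. Since $x+\eta\le2b$, Lemma 2.1(c) gives
$$0\le\theta\le1-k(q)=1-\mu(x+\eta)\le e^b-1.\tag{10}$$
For $0\le u\le q$ let $x_u=\operatorname{Ein}(q-u)-\eta$. Then $x_u\le x$, and Lemma 3.2 shows that $q(x_u)\ge q-u$. That is,
$$e^{u-q}\ge1-\bar M(x_u).\tag{11}$$
For $0\le u\le q$ define
$$y(u)=Y(x_u,e^{u-q},b-u),\qquad F(u,v)=e^{-v}\big[a(q-u)\,p(x_u+v)-M(x_u+v)\big].$$
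For $u\ge q$ define
$$y(u)=e^{b-u}G(\delta-b),\qquad F(u,v)=F(q,v)-F(q,u-b)+y(u).$$
The two sets of definitions agree at $u=q$, by (7) and the identity $F(q,v)=e^{-v}G(v-\eta)$.

By Lemma 3.1(b), $y(0)=Z(x,b)$. By the same lemma, (11), and (7), $y(u)\ge-\kappa e^{b-u}$ for every $u\ge0$. Consequently (8) will follow once we prove that
$$y(0)\ge Ey(J).\tag{12}$$

Apply Lemma 3.1(c) with $t=b-u$, so that $x'=a(q-u)$ and $s+s'=0$. For $0\le r\le q$ it gives
$$y(0)-y(r)\ge\int_0^rEF(u,V_{b-u})\,du.$$
The inequality persists for $r>q$, because for $u\ge q$ we have $V_{b-u}=u-b$ and $F(u,u-b)=-y'(u)$. Integrate it with respect to the distribution of $J$. If $U$ has density $P(J>u)/EJ$ and is independent of the $T_i$, the result is
$$y(0)-Ey(J)\ge(EJ)\,EF(U,V_{b-U}).$$
The points $U+T_i$ form a stationary renewal process, and $V_{b-U}$ is its overshoot at $b$. Hence $V_{b-U}$ has the same distribution as $U$ ([2], Chapter XI).

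We next verify the hypothesis of Lemma 3.3. For $u\le q$ write $r=q-u$. By (4),
$$e^vF_2(u,v)=M(x_u+v)-[1-a(r)]\,\mu(x_u+v).$$
By (2), the derivative of this expression with respect to $r>0$ is
$$[1-a(r)]\,\big[r^{-1}\mu(x_u+v)-a(r)\mu'(x_u+v)\big]\ge0.$$
For $u\ge q$, $F_2$ does not depend on $u$. The lemma therefore applies, and with $g(u)=e^uF(u,u)$ it yields
$$y(0)-Ey(J)\ge\int_0^\infty e^{-u}P(J>u)\,g(u)\,du.$$
It now suffices to prove that
$$g(u)\ge\theta\,\frac{M(x+u)-M(x+\eta)}{\mu(x+\eta)}\qquad\text{for all }u\ge0,\tag{13}$$
since by (9) the right side has integral zero against $e^{-u}P(J>u)$.

Suppose first that $u\le q$, and put $r=q-u$, $\omega=p(x_u+u)$. The function $x_u+u$ starts from $x\ge0$ and has derivative $1-a(r)\ge0$. Thus $\omega$ is nonnegative and nondecreasing in $u$. It equals $\delta$ when $u=\eta$, and $\operatorname{Ein}(\omega)-\operatorname{Ein}(r)=u-\eta$. Since $k$ is convex, $[1-k(\zeta)]/\zeta$ is nonincreasing. Using (2), we obtain, in either order of $r$ and $\omega$,
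$$g(u)=\omega[a(r)-a(\omega)]=\omega\int_r^\omega\frac{1-k(\zeta)}\zeta\,a(\zeta)\,d\zeta\ge[1-k(\omega)](u-\eta)\ge\theta(u-\eta).$$
This implies (13), because $M$ is concave.

For $u\ge q$ we have
$$g(u)=G(u-\eta)-e^b\,[G(u-\eta-b)-G(\delta-b)].$$
By (4) and (10),
$$g'(u)=p(u-\eta)-e^bp(u-\eta-b)=\int_0^be^t\mu(u-\eta-t)\,dt\ge(e^b-1)\mu(u-\eta)\ge\theta\mu(u-\eta).$$
The function $\mu$ is log-concave with $\mu(0)=1$, and both $u-\eta$ and $x+\eta$ are nonnegative. Hence $\mu(u-\eta)\ge\mu(x+u)/\mu(x+\eta)$. The left side of (13) thus increases at least as fast as the right side for $u\ge q$. As (13) holds at $q$, it holds everywhere, and (12) is proved.

*Case 3: $b>q$.* Apply Lemma 3.1(c) on $[q,b]$, holding $x$ and $s=e^{-q}$ constant. Since $0\le x\le q$, Lemma 3.1(b) gives
$$Z(x,b)-Z(x,q)\ge\int_q^bE\big\{e^{t-q}-e^{-V_t}[M(x+V_t)+s]\big\}\,dt.$$
The integrand is nonnegative, because for $v\ge0$
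$$M(x+v)+s\le1+M(x+v)-M(x)\le1+v\le e^v.$$
The pair $(x,q)$ falls under Case 1 or Case 2. Therefore $Z(x,b)\ge-\kappa(1-Q)e^q$, which implies (8) and completes the proof.

COROLLARY 3.1. *For every experiment and every real $x$,*
$$E_1G_+(x+\xi)-G_+(x)\le L.$$

PROOF. By Lemma 2.2(a) and (d), the right side minus the left side is
$$Q\,E_1\big[1-e^{-D}-\bar M_+(x)+\bar M_+(x-D)\big].$$
The bracket vanishes when $D=0$. By Lemma 2.2(c) the whole expression therefore equals $\int_{(0,\infty)}e^{-b}Z(x,b)\,P_1(-\xi\in db)$, which is nonnegative.

**4. A sharp inequality for sequential designs.** Suppose that $m$ experiments are available, all replications being independent under each hypothesis. As in [4], a *control variable* (cv) is a rule which decides at each stage, from the past observations, whether to stop and, if not, which experiment to perform. It must stop with probability one under both hypotheses. Let $N$ be the number of observations it takes and $j_1,\dots,j_N$ the experiments it selects, and put
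$$C=E_1(L_{j_1}+\dots+L_{j_N}).$$
The letter $A$ denotes an event determined by the observations taken.

LEMMA 4.1. *Let $W$ be as in Section 2, and suppose that $E_1G_W(x+\xi)-G_W(x)\le L$ for every $x$ and every available experiment. Then for every cv, every $A$, and every $x$,*
$$\sigma_We^xP_0(A)\le G_W(x)+W(\infty)P_1(A)+C.$$

PROOF. Let $S_n$ now denote the log likelihood ratio of the first $n$ observations of the cv. Conditioning on the past at each stage gives $E_1G_W(x+S_{N\wedge n})\le G_W(x)+C$. By Fatou's lemma the same bound holds for $E_1G_W(x+S_N)$. On the other hand,
$$G_W(x+S_N)\ge1_A\,[\sigma_We^{x+S_N}-W(\infty)],$$
and $E_1(1_Ae^{S_N})=P_0(A)$.

THEOREM 4.1. *For any family of experiments, any cv, and any $A$, put $s=P_1(A)+C$. Then*

(a) $P_0(A)\le e^\gamma s$;

(b) $P_0(A)\le\exp\operatorname{li}(1-s)$ *if* $0<s<1$.

PROOF. By Corollary 3.1 the lemma applies with $W=M_+$, so that
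$$e^{x-\gamma}P_0(A)\le G_+(x)+s.$$
The choice $x=0$ gives (a). For (b), take $q=-\log(1-s)$ and $x=\operatorname{Ein}(q)$. Then $G_+(x)+s=q$, while $e^{x-\gamma}=q\exp[-\operatorname{li}(1-s)]$ by (3).

By Lemma 2.2(a), the theorem remains true if each $L_j$ is replaced by the Kullback–Leibler number $I_j$. Here $I_j$ is computed under $H_0$, although the observations are counted under $H_1$. In Wald's lower bound for the expected sample size, both refer to the same hypothesis.

THEOREM 4.2. *Let $0<q<B$. There exist a finite family of dichotomous experiments, a cv with bounded $N$, and an event $A$ such that*
$$P_1(A)=q/B,\qquad(\max_jI_j)\,E_1N<1-e^{-q},\qquad P_0(A)>\exp\operatorname{li}(e^{-q}).$$
*Consequently the bound in Theorem 4.1(b) is, for each $s$ in $(0,1)$, the supremum of $P_0(A)$ subject to $P_1(A)+C\le s$, and the constant in Theorem 4.1(a) is best possible.*

PROOF. Put $\psi(r)=1-(1+r)e^{-r}=-r^2a'(r)$. Choose $q=r_0<r_1<\dots<r_m=B$ so that the integrals of $\psi(r)/r$ over the $m$ subintervals have a common value $\iota$. Let $\varepsilon_j=1-r_{j-1}/r_j$. The $j$th experiment yields a *response* with probability $\varepsilon_j$ under $H_1$ and with probability $\varepsilon_je^{-r_j}$ under $H_0$.

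As $m\to\infty$ with $q$ and $B$ fixed, $\max_j\varepsilon_j\to0$. Uniformly in $j$,
$$I_j=\varepsilon_j\psi(r_j)+O(\varepsilon_j^2)=\iota\,[1+o(1)].\tag{14}$$
Perform the experiments once each in the order $1,\dots,m$, stopping early at the first response. Let $A$ be the event that no response occurs. Under $H_1$ the $j$th experiment is reached with probability $q/r_{j-1}$, and $P_1(A)=q/B$. Hence
$$\iota\,E_1N\to q\int_q^B\frac{\psi(r)}{r^2}\,dr=q\,[a(q)-a(B)]<1-e^{-q},$$
$$P_0(A)=\prod_j(1-\varepsilon_je^{-r_j})\to\exp\Big(-\int_q^B\frac{e^{-r}}r\,dr\Big)>\exp\operatorname{li}(e^{-q}).$$
Every sufficiently large $m$ therefore has the required properties.

For the last assertions, note that $C\le(\max_jI_j)E_1N$. Given $s$, take $1-e^{-q}$ slightly below $s$ and then take $B$ large. Finally, by (3), $[\exp\operatorname{li}(e^{-q})]/(1-e^{-q})\to e^\gamma$ as $q\to0$.

**5. Application to the Bayes stopping boundaries.** Let the $j$th experiment cost $c_j>0$, let the loss for wrongly rejecting $H_i$ be $w_i>0$, and let $\lambda$ be the *a priori* probability of $H_0$. Stopping at once has risk $h(\lambda)=\min[w_0\lambda,\,w_1(1-\lambda)]$.

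Let $(\pi_1,\pi_2)$ be the set of $\lambda$ at which some procedure has risk less than $h(\lambda)$. Let $(\pi_1',\pi_2')$ be the set at which this is true of some procedure using only one of the experiments. By concavity of the least risk, each set, if nonempty, is an open interval containing $w_1/(w_0+w_1)$. The second interval is the estimate proposed in [4], and it is contained in the first. Write
$$z_i=\frac{\pi_i}{1-\pi_i},\qquad z_i'=\frac{\pi_i'}{1-\pi_i'},\qquad \ell=\max_j\frac{L_j}{c_j},\qquad K_i=\ell w_i.$$

Consider a procedure with total experimentation cost $c$ which accepts $H_0$ on the event $A$. If $z=\lambda/(1-\lambda)$, its gain over immediate rejection of $H_0$, multiplied by $\ell/(1-\lambda)$, is
$$\Gamma(z)=K_0zP_0(A)-K_1P_1(A)-\ell E_1c-z\ell E_0c.\tag{15}$$
For $z\le K_1/K_0$, the procedure has risk less than $h(\lambda)$ exactly when $\Gamma(z)>0$.

THEOREM 5.1. *Put $d=2+|\log K_0K_1|$, and suppose that $K_0,K_1\ge d+1$. Then both intervals are nonempty, and*
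$$\frac{e^{-\gamma}}{K_0}\le z_1\le z_1'\le\frac1{K_0-d},\qquad K_1-d\le z_2'\le z_2\le e^\gamma K_1.$$

PROOF. Since $L_j\le\ell c_j$, we have $C\le\ell E_1c$. If $z\le e^{-\gamma}/K_0$, then (15) and Theorem 4.1(a) give
$$\Gamma(z)\le e^{-\gamma}P_0(A)-P_1(A)-C\le0$$
for every procedure. This proves the lower bound for $z_1$.

For the upper bound, use only an experiment with $L_j=\ell c_j$, and adopt the notation of Lemma 2.2. Put $\alpha=\log K_0K_1=d-2$. Stop at the first $n\ge1$ for which $S_n\notin(0,\alpha)$, and let $A=\{S_N\ge\alpha\}$. Then
$$P_0(A)\ge P_0(\tau=\infty)=Q',\qquad P_1(A)\le e^{-\alpha}P_0(A).$$
By Lemma 2.2(b), $E_1N\le1/Q$ and $E_0N\le R[0,\alpha)$. Moreover,
$$QR[0,\alpha)=E\sum_{i:\,T_i<\alpha}\big[1-e^{-(T_{i+1}-T_i)}\big]\le\alpha+1,$$
because the last term is at most $1$ and the others add up to at most $\alpha$. Since $L_j=QQ'$, it follows that
$$\ell E_1c\le P_0(A),\qquad \ell E_0c\le(\alpha+1)P_0(A).$$
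For $z=1/(K_0-d)$ we conclude that
$$\Gamma(z)\ge P_0(A)\big[(K_0-\alpha-1)z-1-K_0^{-1}\big]=P_0(A)\,(z-K_0^{-1})>0.$$
Also $K_0z\le d+1\le K_1$. Thus $z$ lies in $(z_1',z_2')$, which proves the first chain of inequalities.

The numbers $e_n$, and hence the $L_j$, are unchanged when the hypotheses are interchanged. This gives the second chain.

COROLLARY 5.1. *Under the conditions of Theorem 5.1,*
$$0\le\log\frac{z_1'}{z_1}\le\gamma-\log\Big(1-\frac d{K_0}\Big),\qquad 0\le\log\frac{z_2}{z_2'}\le\gamma-\log\Big(1-\frac d{K_1}\Big).$$
*In particular, if $K_0=K_1=K$, both displacements are at most $\gamma+O(K^{-1}\log K)$ as $K\to\infty$, uniformly over all families of experiments and all costs.*

To show that $\gamma$ cannot be lowered, we need the asymptotic position of $z_1'$. As noted in Section 1, this goes back to Lorden [8]. A proof under the present assumptions is short.

LEMMA 5.1. *If the experiments and costs are fixed and $w_0=w_1=w\to\infty$, then $\ell wz_1'\to1$.*

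PROOF. Theorem 5.1 shows that the upper limit is at most $1$. For the lower limit, fix one experiment, and let $R'$ be the renewal measure of $D$ under $P_1$. For $\alpha>0$ put $W(x)=Q'R'[0,\min(x,\alpha)]$ if $x\ge0$, and $W(x)=0$ otherwise.

The difference $W(x)-E_1W(x-D)$ is zero for $x<0$. It equals $Q'$ on $[0,\alpha]$ by the renewal equation, and it is nonincreasing for $x\ge\alpha$. Lemma 2.2 therefore gives
$$E_1G_W(x+\xi)-G_W(x)\le QQ'=L.$$
By Lemma 4.1 with $x=0$, every procedure confined to this experiment satisfies
$$\sigma_WP_0(A)\le W(\infty)P_1(A)+C.$$
Once $\ell w\ge W(\infty)$, all such procedures have $\Gamma(z)\le0$ for $z\le\sigma_W/(\ell w)$. Finally,
$$\sigma_W=Q'\int_{[0,\alpha]}e^{-v}R'(dv)\to\frac{Q'}{1-E_1e^{-D}}=1\qquad\text{as }\alpha\to\infty.$$
Since there are finitely many experiments, the lemma follows.

THEOREM 5.2. *For every $\varepsilon>0$ there is a finite family of dichotomous experiments, each of cost one, such that $\pi_1'/\pi_1>e^\gamma-\varepsilon$ whenever $w_0=w_1=w$ is sufficiently large.*

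PROOF. Take the family constructed in Theorem 4.2, with $B\ge2$. Under $H_1$ the log likelihood ratio of its last experiment is at least $-B$ and has mean $-I'$, where
$$I'=\varepsilon_m(B-1+e^{-B})+O(\varepsilon_m^2).$$
By (14), $\ell\le\varepsilon_m\psi(B)[1+o(1)]$. Fix $m$ so large that the conclusions of Theorem 4.2 hold and $I'\ge(B-1)\ell$.

Run the cv of Theorem 4.2, rejecting $H_0$ if a response occurs. If none occurs, repeat the $m$th experiment until the sum of the new log likelihood ratios leaves $(-B,\,2\log w)$. Accept $H_0$ if the sum leaves at the upper end, and call this event $A^*$. The usual likelihood ratio bounds and (3) give
$$P_1(A^*)\le w^{-2},\qquad P_0(A^*)\ge(1-e^{-B})\exp\operatorname{li}(e^{-q})\ge(1-e^{-B})\,q\,e^{\gamma-q}.$$

By Wald's equation, $E_0N=O(\log w)$. Under $H_1$ the second part of the procedure is reached with probability $q/B$, and its expected length is then at most $2B/I'\le4/\ell$. Therefore
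$$\ell E_1N\le1-e^{-q}+4q/B\le q(1+4/B).$$
Substitution in (15) gives, for fixed $y>0$ and $w\to\infty$,
$$\Gamma\Big(\frac y{\ell w}\Big)\ge q\big[y(1-e^{-B})e^{\gamma-q}-(1+4/B)\big]-o(1).$$
It follows that
$$\limsup_{w\to\infty}\ell wz_1\le e^{q-\gamma}\,\frac{1+4/B}{1-e^{-B}}.$$
The right side is arbitrarily close to $e^{-\gamma}$ when $q$ is small and $B$ is large. Lemma 5.1 completes the proof, since $\pi_1\sim z_1$ and $\pi_1'\sim z_1'$.

This family has the same form as the dosage example in [4], with a different underlying distribution. Because $\psi$ is increasing, the response probabilities $\varepsilon_j$ and $\varepsilon_je^{-r_j}$ both decrease with $j$. There is thus a single rv $X$, with values in $\{0,1,\dots,m\}$, such that the $j$th experiment records whether $X\ge j$. For this dosage problem with large losses, the freedom to change the level makes experimentation worthwhile at *a priori* probabilities down to about $e^{-\gamma}=.561\ldots$ times the least one at which any fixed level is worthwhile. By Corollary 5.1, no family of experiments lowers that threshold further in the limit.
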